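# Lower Bounds for Newton's Method near the Log-Barrier Minimizer of a Degenerate Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Mangasarian–Fromovitz constraint qualification, strict complementarity and second-order sufficiency, Wright and Orban proved that Newton's method finds the minimizer of the log-barrier function from a ball whose radius is proportional to the barrier parameter $\mu$. We ask how far this domain can be enlarged, measuring the starting error by the largest relative error $\delta$ in the $q$ active slacks. For small $\mu$, for starting points within $O(\mu)$ of the solution, and under a curvature condition that convex programs satisfy, unit steps converge for every $\delta<1$ if the active gradients are independent. Without independence, the worst-case threshold is $\Theta(q^{-1/4})$. Our main result is that line searches do not repair this loss. For $\delta\le1/2$ we construct linear programs on which $\Omega(\delta^2\sqrt q)$ iterations are needed to reduce the error by one percent. The bound covers primal Newton steps and primal-dual steps with a common step length, for all positive step lengths that preserve strict feasibility, even if exact corrector steps are free. We prove a matching upper bound for this class of methods on the linear programs that describe the limit $\mu\downarrow0$.

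## 1. Introduction

Let $x^*$ be a local solution of the nonlinear program

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$, and let

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x) \tag{1.2}$$

be its log-barrier function. Wright and Orban [20] analyzed $P$ with the Mangasarian–Fromovitz constraint qualification (MFCQ) in place of linear independence of the active gradients (LICQ). Under strict complementarity and second-order sufficiency, they showed that $P(\cdot;\mu)$ has a locally unique minimizer $x(\mu)$, which Newton's method finds from a ball of radius proportional to $\mu$. In their closing section they note that the domain of convergence is similar under the two qualifications, and they expect similar behavior from the Newton/log-barrier method.

This paper shows that the two cases differ sharply in their dependence on the number $q$ of active constraints. Since a Euclidean radius depends on the scaling of the variables, we number the active constraints first and use the relative slack error

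$$\operatorname{err}(x;\mu)=\max_{1\le i\le q}\left|\frac{c_i(x)}{c_i(x(\mu))}-1\right|. \tag{1.3}$$

Like Newton's method, this quantity is unaffected by affine changes of variables and by scaling of the constraints.

In Section 3 we study unit steps, for small $\mu$ and starting points within $O(\mu)$ of $x^*$, under an additional curvature assumption that holds for convex programs. With LICQ, every error below $1$ is tolerated. With MFCQ, an error of $\frac25q^{-1/4}$ is always tolerated, but an error of $\frac52q^{-1/4}$ can make the first step infeasible. One linear dependence among the active gradients is enough to cause this.

Section 4 contains the main result. For $\delta\le1/2$ we construct a linear program satisfying the assumptions of [20], and a starting point with error $\delta$, from which the error stays at least $0.99\delta$ for $\Omega(\delta^2\sqrt q)$ iterations. This holds for every $\mu$ and every choice of positive step lengths that keeps the iterates strictly feasible. It covers primal steps, primal-dual steps with a common step length, and steps followed by an exact corrector. Conversely, $4+4\delta^2\sqrt q$ predictor-corrector iterations suffice on every linear program that arises in the limit $\mu\downarrow0$. For this class of methods and programs, the worst-case iteration count is therefore $\Theta(1+\delta^2\sqrt q)$. Under LICQ, by contrast, each unit step on the limiting program squares the error.

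The local theory of (1.2) goes back to Fiacco and McCormick [3]. The domain of convergence under LICQ is studied by S. J. Wright [19] and by Villalobos, Tapia, and Zhang [17]. M. H. Wright [18] explains why a unit step can be infeasible after $\mu$ is reduced; there the slack errors are large. The results of [20] were reproved by Grossmann, Klatte, and Kummer [4] and extended to semidefinite constraints by Okuno [11]. These works concern the dependence on $\mu$ for a fixed problem. Uniform estimates come from self-concordance (Nesterov and Nemirovskii [10], with optimal step lengths in Hildebrand [5]). Applied to (1.3), that theory gives a radius of order $q^{-1/2}$ and a bound of $O(1+\delta^2q)$ damped steps to reach quadratic convergence.

Several iteration lower bounds are known in linear programming. Powell [13] obtains a bound linear in the number of constraints for Karmarkar's method with its line search. Todd and Ye [16] obtain the exponent $1/3$ for long-step primal-dual methods. Deza, Nematollahi, and Terlaky [2] and Mut and Terlaky [9] approach the exponent $1/2$ for path-following methods. Allamigeon et al. [1] obtain an exponential bound when the duality gap must fall by an enormous factor. We know of no earlier iteration lower bound for a fixed $\mu$ and a starting point at which every slack is already nearly correct.

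Our construction shares two ideas with this literature: constraints that block the step one after another, as in [16], and large groups of constraints that steer the iterates, as in [2]. Our upper bounds use the quadratic convergence argument of Roos and Vial [14] and the predictor-corrector scheme of Mizuno, Todd, and Ye [8]. The role of the $\ell_4$ norm of the step is familiar from Sonnevend, Stoer, and Zhao [15] and from Mądry [7].

Section 5 describes what the lower bound does and does not exclude.

## 2. Assumptions, Notation, and Preliminary Results

### 2.1. Assumptions

Write $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$, and let $\mathcal S_\lambda$ be the set of multipliers that satisfy the first-order conditions at $x^*$. Let the columns of $U_R$ and $U_N$ be orthonormal bases for the span of the active gradients and for its orthogonal complement. The first assumption is that of [20, Section 3].

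**Assumption 2.1.** *The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$, and $q\ge1$. Some vector has a positive inner product with every active gradient (MFCQ). Some $\lambda\in\mathcal S_\lambda$ has $\lambda_1,\dots,\lambda_q>0$. The matrix $U_N^T\mathcal L_{xx}(x^*,\lambda)U_N$ is positive definite for every $\lambda\in\mathcal S_\lambda$.*

Let $\bar\lambda$ be the analytic center of $\mathcal S_\lambda$, that is, the maximizer of $\sum_{i\le q}\log\lambda_i$. Let $A$ be the $q\times n$ matrix with rows $\bar\lambda_i\nabla c_i(x^*)^T$, and let $e$ be the vector of ones. Then $\nabla f(x^*)=A^Te$.

**Theorem 2.1** (Wright and Orban [20, (2.12), (3.1), Theorem 3.1]). *Under Assumption 2.1 there is a unique vector $\zeta$ with*

$$A\zeta=e,\qquad U_N^T\Big[\mathcal L_{xx}(x^*,\bar\lambda)\zeta-\sum_{i>q}\frac{\nabla c_i(x^*)}{c_i(x^*)}\Big]=0. \tag{2.1}$$

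*There is also a constant $\chi>0$ with the following property. If $0<\mu\le\chi$ and $\|x-x^*-\mu\zeta\|_2\le\chi\mu$, then Newton's method for $P(\cdot;\mu)$ with unit steps, started at $x$, is well defined and converges to a strict local minimizer $x(\mu)=x^*+\mu\zeta+O(\mu^2)$.*

Outside this ball, the estimates $\mu/c_i(x)$ may be far from $\mathcal S_\lambda$, and $P_{xx}$ may be singular even under LICQ. The next assumption excludes that source of failure.

**Assumption 2.2.** *The matrix $U_N^T\mathcal L_{xx}(x^*,\lambda)U_N$ is positive definite whenever $\lambda_i>0$ for $i\le q$ and $\lambda_i=0$ for $i>q$.*

Given Assumption 2.1, this holds if the active gradients span $\mathbf R^n$ or the active constraints are linear. It also holds for convex programs, since $\mathcal L_{xx}(x^*,\lambda)$ then dominates a positive multiple of $\mathcal L_{xx}(x^*,\bar\lambda)$.

### 2.2. Notation

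Products, quotients, powers and logarithms of vectors are taken componentwise. The letter $L$ denotes a subspace of $\mathbf R^q$ that contains $e$, and $L_+$ is the set of its strictly positive elements. For $s\in L_+$ we write $S=\operatorname{diag}(s)$, and we let $\Pi_s$ be the orthogonal projection onto $S^{-1}L$. Its null space is $SL^\perp$.

### 2.3. Preliminary Results

Let the columns of $B$ be a basis of $L$. We call

$$\min\ e^TBx\quad\text{subject to}\quad Bx\ge0 \tag{2.2}$$

the *tangent program* of $L$. It satisfies Assumptions 2.1 and 2.2 at $x^*=0$. Indeed, MFCQ follows from $e\in L$, the multiplier $e$ is strictly complementary, and the second-order conditions are vacuous. LICQ holds exactly when $L=\mathbf R^q$.

For a positive vector $\kappa$, define

$$F_\kappa(s)=\sum_{i=1}^q(\kappa_is_i-\log s_i),\qquad s\in L_+ .$$

This function has a unique minimizer, and its Newton direction is $S\Pi_s(e-\kappa s)$. In the variable $s=Bx/\mu$, the barrier function of (2.2) is $\mu F_e(s)$ plus a constant. Its minimizer is $s=e$, the error (1.3) equals $\|s-e\|_\infty$, and the Newton direction is

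$$\Delta(s)=S\Pi_s(e-s). \tag{2.3}$$

Every statement about (2.3) therefore applies to (2.2) for all $\mu>0$.

Our first lemma is the standard estimate of [14], with the $\ell_4$ norm retained.

**Lemma 2.1.** *Let $s\in L_+$ and $d=\Pi_s(e-\kappa s)$. If $\|d\|_4<1$, then Newton's method for $F_\kappa$ with unit steps stays in $L_+$ and converges to the minimizer. Successive scaled steps satisfy $\|d^+\|_2\le\|d\|_4^2$.*

*Proof.* The next iterate $s^+=s(e+d)$ is positive. The vector $\nu=(e-d)/s$ satisfies $\nu-\kappa\in L^\perp$, so

$$d^+=\Pi_{s^+}(e-\nu s^+)=\Pi_{s^+}(d^2).$$

This gives the estimate. By induction the norms of the scaled steps are summable. Hence the iterates converge to a positive vector, at which the Newton step vanishes. ∎

The second lemma shows that the tangent program governs (1.1) for small $\mu$. It is proved after Section 5.

**Lemma 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $L=\operatorname{Range}A$ and $\delta\in(0,1)$. Suppose that the iteration $s\leftarrow s+\Delta(s)$ stays in $L_+$ and converges to $e$ from every $s\in L$ with $\|s-e\|_\infty\le\delta$. Then (1.1) has the following property.*

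*$(\mathrm N_\delta)$ For each $R>0$ and all sufficiently small $\mu$, Newton's method for $P(\cdot;\mu)$ with unit steps is well defined, remains strictly feasible, and converges to $x(\mu)$ from every $x$ with $\|x-x^*\|_2\le R\mu$ and $\operatorname{err}(x;\mu)\le\delta$.*

## 3. The Domain of Convergence with Unit Steps

We define the *componentwise radius* $\rho$ of a program to be the supremum of those $\delta\in(0,1)$ for which $(\mathrm N_\delta)$ holds.

### 3.1. Motivation

Let $r=s-e$. Since $r\in L$, the projection $\Pi_s$ fixes $r/s$. From $r=r/s+r^2/s$ we find that the scaled step $d=\Delta(s)/s$ and the next error $r^+=r+sd$ are

$$d=-r/s-\Pi_s(r^2/s),\qquad r^+=-S\Pi_s(r^2/s). \tag{3.1}$$

Under LICQ the projection is the identity, and $r^+=-r^2$. Otherwise it can collect a vector with $q$ entries of size $\delta^2$ into one entry of size about $\delta^2\sqrt q$. This quantity controls all the results below.

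### 3.2. Size of the Domain

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) If LICQ holds, then $\rho=1$.*

*(ii) In all cases, $\rho\ge\frac25q^{-1/4}$.*

*(iii) For each $q\ge40$ there is a tangent program with $q$ constraints and $q-1$ variables for which $\rho\le\frac52q^{-1/4}$.*

*Proof.* Part (i) follows from $r^+=-r^2$ and Lemma 2.2.

For (ii), let $\|r\|_\infty\le\frac25q^{-1/4}$. Then $\|r\|_\infty\le\|r\|_4\le\frac25$, and (3.1) gives

$$\|d\|_4\le\|r/s\|_4+\|r^2/s\|_2\le\frac{\|r\|_4+\|r\|_4^2}{1-\|r\|_\infty}\le\frac{14}{15}.$$

Lemmas 2.1 and 2.2 now apply.

For (iii), put $\delta=\frac52q^{-1/4}<1$, $N=\lfloor(q-1)/4\rfloor$, and $\eta=\sqrt{8N/3}\ge1$. Define $z\in\mathbf R^q$ as follows. Its first $2N$ entries are $\eta/(4N)$, its next $2N$ entries are $(2-\eta)/(4N)$, entry $4N+1$ is $-1$, and the rest are zero. Let $r$ have $N$ entries $\delta$, then $N$ entries $-\delta$, and then zeros.

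Both $e$ and $r$ belong to $L=z^\perp$. At $s=e+r$ we have $\Pi_s=I-Szz^TS/\|Sz\|_2^2$, and

$$z^Tr^2=\frac{\eta\delta^2}{2},\qquad \|Sz\|_2^2=1+\frac{\eta^2(1+\delta^2)+(2-\eta)^2}{8N}\le1+\frac{3\eta^2}{8N}=2.$$

Thus (3.1) gives

$$r^+_{4N+1}=-\frac{z^Tr^2}{\|Sz\|_2^2}\le-\frac{\eta\delta^2}{4}.$$

Finally, $(\eta\delta^2/4)^2=N\delta^4/6\ge39(q-4)/(24q)>1$. The first Newton step is therefore infeasible, for every $\mu$. ∎

## 4. Allowing Arbitrary Step Lengths

One might hope that the failure in Theorem 3.1(iii) costs only a few shortened steps, or that it disappears when the multipliers are treated as independent variables. We show that neither is true in general. Throughout this section we work with tangent programs.

### 4.1. The Class of Methods

At a pair $(s,\lambda)$ with $s\in L_+$ and $\lambda>0$, the primal-dual Newton direction is the unique solution of

$$\Delta s\in L,\qquad\lambda+\Delta\lambda-e\in L^\perp,\qquad\lambda\,\Delta s+s\,\Delta\lambda=e-s\lambda. \tag{4.1}$$

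When $\lambda=e/s$, we have $\Delta s=\Delta(s)$.

Given a starting point $s^0\in L_+$, put $g=e/s^0-e$. For $\theta\in[0,1]$, let $s(\theta)$ be the minimizer of $F_{e+\theta g}$. This is the point at which the gradient of the barrier function is $\theta$ times its initial value. The path is smooth, with $s(1)=s^0$ and $s(0)=e$. From the condition $e/s-e-\theta g\in L^\perp$ and its derivative, we obtain

$$s'/s=-\Pi_s(sg),\qquad\Delta(s(\theta))=-\theta s'(\theta). \tag{4.2}$$

A *run* begins at $(s^0,e/s^0)$ with $\theta=1$. Each iteration solves (4.1), selects any $t>0$ for which $s^+=s+t\Delta s>0$, and sets $\theta^+=(1-t)\theta$. It then continues from one of three pairs:

- (A) $(s^+,\,e/s^+)$. This is a primal step.
- (B) $(s^+,\,\lambda+t\Delta\lambda)$, provided that $\lambda+t\Delta\lambda>0$. This is a primal-dual step.
- (C) $(s(\theta^+),\,e/s(\theta^+))$, provided that $\theta^+\in[0,1]$. This is a step followed by an exact corrector.

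The choices may change from one iteration to the next and may use complete knowledge of the problem. We impose no descent condition and no neighborhood condition.

### 4.2. The Example

Fix $\delta\in(0,1/2]$ and an integer $k\ge1$, and set

$$J=1000k,\qquad K=50J,\qquad M=K/\delta^2,\qquad N=\lceil500M^2\rceil .$$

The coordinates of $s$ consist of three blocks of size $N$, with averages $a$, $b$, $h$, and of $J$ pairs $(u_j,\tilde v_j)$. We write $v_j=j\tilde v_j$ and

$$y=M\Big(h-\frac{a+b}{2}\Big),\qquad w_j=(j-1)h-y .$$

The subspace $L$ is defined by the equations

$$v_j-u_j=w_j,\qquad j=1,\dots,J. \tag{4.3}$$

It contains $e$. It also contains the starting point $s^0$ whose entries are $1+\delta$ on the first block, $1-\delta$ on the second, and $1$ elsewhere.

The idea is as follows. The blocks are so large that they move almost as they would under LICQ. The mean of $a$ and $b$ is correct at the start, but the Newton direction lowers it at a rate near $\delta^2$. Each $w_j$ therefore falls at a rate near $K$. The slack $v_j$ absorbs this fall until it is of order one, and only then does $u_j$ take over. Since the $w_j$ are about one unit apart, some $v_j$ is always of order one and falling at a rate of order $K$. That slack limits the step length to $O(1/K)$.

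To make this precise, let $\alpha_j$ and $j\beta_j$ be the components of $\lambda$ belonging to $u_j$ and $\tilde v_j$. The last equation in (4.1) keeps its form in the variables $(v_j,\beta_j)$. For $\tau\ge0$, we call $(s,\lambda)$ *$\tau$-regular* if $s\in L_+$, both vectors are constant on each block, and

$$|a-1-\delta|,\ |b-1+\delta|,\ |h-1|\le2\delta\tau,\qquad0\le y\le2K\tau, \tag{4.4a}$$

$$s_i\lambda_i\le1\ \text{ for all }i,\qquad s_i\lambda_i\ge1-\delta\tau\ \text{ on the blocks}, \tag{4.4b}$$

$$u_j\ge1,\qquad\alpha_j+\beta_j\ge1+1/j,\qquad\beta_j(v_j+40)\ge1-\tau\quad\text{for all }j. \tag{4.4c}$$

These conditions weaken as $\tau$ increases, and $(s^0,e/s^0)$ is $0$-regular.

### 4.3. The Lower Bound

Put $\nu=\lambda+\Delta\lambda$. The last equation in (4.1) says that

$$\Delta s=(e-s\nu)/\lambda. \tag{4.5}$$

The condition $\nu-e\in L^\perp$ says that there are numbers $\phi_1,\dots,\phi_J$ with

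$$\alpha_j+\Delta\alpha_j=1-\phi_j,\qquad\beta_j+\Delta\beta_j=1/j+\phi_j, \tag{4.6}$$

and such that the values of $\nu$ on the three blocks are

$$\nu_a=\nu_b=1-\frac M{2N}\sum_j\phi_j,\qquad\nu_h=1+\frac1N\sum_j(M-j+1)\phi_j. \tag{4.7}$$

We first show that the pairs cannot slow the blocks appreciably.

**Lemma 4.1.** *Let $(s,\lambda)$ be $\tau$-regular, with $\lambda>0$ and $\tau\le1/200$. Then the direction (4.1) is constant on each block, and for all $j$,*

$$|\Delta a|,|\Delta b|,|\Delta h|\le2\delta,\qquad K/2\le-\Delta w_j\le2K,\qquad\Delta u_j\ge0,\qquad0\le\phi_j\le43+2K .$$

*Proof.* Constancy on the blocks follows from (4.5) and (4.7). Define

$$\Phi=\sum_j|\phi_j|,\qquad W=\max_j|\Delta w_j|.$$

We bound each of these in terms of the other.

*The blocks.* Let $\sigma$ be one of $a,b,h$, and let $\pi$ be the product of $\sigma$ and its multiplier. By (4.4) and (4.7),

$$0.495\le\sigma\le1.505,\quad|1-\sigma|\le1.01\delta,\quad1-\frac{\delta}{200}\le\pi\le1,\quad|\nu_\sigma-1|\le\frac{M\Phi}{N}.$$

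Since $\Delta\sigma=\sigma(1-\sigma\nu_\sigma)/\pi$, it follows that

$$|\Delta\sigma-\sigma(1-\sigma)|\le\epsilon,\qquad\text{where }\epsilon=\frac{\delta^2}{100}+\frac{5M\Phi}{2N}. \tag{4.8}$$

If each $\Delta\sigma$ were exactly $\sigma(1-\sigma)$, then $\Delta w_j$ would equal

$$(j-1)h(1-h)-M\Big(\frac{a-b}2\Big)^2+y\Big(h+\frac{a+b}2-1\Big).$$

By (4.4a), the first term is at most $0.001K$ in magnitude, the second is within $0.021K$ of $-K$, and the third is at most $0.011K$ in magnitude. The coefficients of $a,b,h$ in $w_j$ have absolute values summing to at most $2M$. Using $N\ge500M^2$, we obtain

$$|\Delta w_j+K|\le0.04K+2M\epsilon\le0.06K+\Phi/100. \tag{4.9}$$

*The pairs.* Fix $j$ and omit it from the subscripts. Put

$$D_u=u/\alpha,\qquad D_v=v/\beta,\qquad\gamma=1/u+1/v-1-1/j .$$

Conditions (4.4b) and (4.4c) give

$$D_u\ge u^2\ge1,\qquad D_v\ge v^2,\qquad0\le\gamma\le1/v. \tag{4.10}$$

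By (4.5) and (4.6), we have $\Delta u=D_u(1/u-1+\phi)$ and $\Delta v=D_v(1/v-1/j-\phi)$. Solving these together with $\Delta v-\Delta u=\Delta w$ yields

$$\Delta u=\frac{D_u(D_v\gamma-\Delta w)}{D_u+D_v},\qquad\Delta v=\frac{D_v(D_u\gamma+\Delta w)}{D_u+D_v},\qquad\phi=1-\frac1u+\frac{D_v\gamma-\Delta w}{D_u+D_v}. \tag{4.11}$$

If $v\le1$, then $\beta\ge1/42$ by (4.4c). So in all cases $\beta+v\ge1/42$, and

$$0\le\frac{D_v\gamma}{D_u+D_v}\le\frac{1/\beta}{1+v/\beta}=\frac1{\beta+v}\le42 .$$

Also, $D_u+D_v\ge\max(1,w^2)$ by (4.3) and (4.10). Therefore

$$|\phi_j|\le43+\frac W{\max(1,w_j^2)}. \tag{4.12}$$

*Combining the estimates.* The numbers $w_j$ form an arithmetic progression with difference $h$. The function $1/\max(1,w^2)$ has maximum $1$ and integral $4$, and its superlevel sets are intervals. An interval of length $l$ contains at most $1+l/h$ of the $w_j$. Integrating over the levels gives

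$$\sum_j\frac1{\max(1,w_j^2)}\le1+\frac4h\le6 .$$

Hence $\Phi\le43J+6W\le K+6W$. By (4.9), $W\le1.06K+\Phi/100$. Together these inequalities give $\Phi\le8K$.

It follows that $|\Delta w_j+K|\le0.14K$ and $\epsilon\le\delta^2/20$. With (4.8), this proves the first two assertions. The other two follow from (4.11) and (4.12), because $\gamma\ge0$ and $\Delta w_j<0$. ∎

The next lemma shows that every admissible step is short. It also shows that regularity survives the step, however close to the boundary the step goes.

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, let $t>0$ satisfy $s^+=s+t\Delta s>0$. Then $t\le20/K$, and both $(s^+,\lambda+t\Delta\lambda)$ and $(s^+,e/s^+)$ are $(\tau+t)$-regular.*

*Proof.* We have $w_1=-y\le0$ and $w_J\ge0.995(J-1)-J/2\ge1$. Hence some index $j$ has $1\le w_j<1+h$. For this pair, $v=u+w\ge2$. Then (4.4b) and (4.4c) give in turn

$$\beta\le1/2,\qquad\alpha\ge1/2,\qquad u\le2,\qquad v\le4.01 .$$

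Thus $D_u\le4\le D_v$ and $\gamma\le1/2$. From (4.11) we get $\Delta v\le\frac12(2-K/2)$. Since $v+t\Delta v>0$, we conclude that

$$t<\frac{4.01}{K/4-1}\le\frac{20}{K}.$$

We now verify (4.4) for $(s^+,\lambda^+)$, where $\lambda^+=\lambda+t\Delta\lambda$.

*Condition (4.4a).* This follows from Lemma 4.1 and $\Delta y=-\Delta w_1$.

*Condition (4.4c).* We have $u^+\ge u$, and (4.6) gives

$$\alpha^++\beta^+=(1-t)(\alpha+\beta)+t(1+1/j)\ge1+1/j .$$

For the third inequality, put $Q=\beta(v+40)$, and recall that $\beta\Delta v+v\Delta\beta=1-v\beta\ge0$. If $\Delta\beta\ge0$, then

$$Q^+-Q=t(1-v\beta)+t\Delta\beta\,(40+t\Delta v)\ge0,$$

because $\Delta v=\Delta u+\Delta w\ge-2K$. If $\Delta\beta<0$, then $\Delta v>0$. Moreover $\beta^+\ge(1-t)\beta$, by (4.6) and $\phi\ge0$. In this case $Q^+\ge(1-t)Q\ge1-\tau-t$.

*The upper bound in (4.4b).* For any coordinate, the product $\pi=s_i\lambda_i$ changes to

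$$\pi^+=\pi+t(1-\pi)+t^2\Delta s_i\Delta\lambda_i. \tag{4.13}$$

If $\Delta s_i\Delta\lambda_i\le0$, then $\pi^+\le1$. Otherwise, the equation $\lambda_i\Delta s_i+s_i\Delta\lambda_i=1-\pi\ge0$ shows that both increments are positive, and that

$$\Delta s_i\Delta\lambda_i\le(1-\pi)\min\{\Delta s_i/s_i,\ \Delta\lambda_i/\lambda_i\}.$$

Since $t+100Kt^2\le40020/K\le1$, it suffices to bound the minimum by $100K$. On the blocks, $\Delta s_i/s_i\le3$. For a pair, (4.5), (4.6) and (4.4c) give

$$\Delta v\le1/\beta\le(v+40)/0.995 .$$

There are three cases.

- For the coordinate $u$, we have $v=u+w\le u+K/40$, so $\Delta v\le Ku$. Hence $\Delta u=\Delta v-\Delta w\le3Ku$.
- For the coordinate $v$ when $v\ge1$, we have $\Delta v/v\le42$.
- For the coordinate $v$ when $v<1$, we have $\beta\ge1/42$ and $\Delta\beta\le1+\phi\le44+2K$. Hence $\Delta\beta/\beta\le100K$.

*The lower bound in (4.4b).* On a block, put $\xi=t\Delta s_i/s_i>-1$. Then (4.13) can be written as

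$$\pi^+=\pi(1-\xi^2)+t(1-\pi)(1+\xi)\ge\pi-\xi^2 .$$

Since $\xi^2\le17\delta^2t^2\le\delta t$, we obtain $\pi^+\ge1-\delta(\tau+t)$.

This proves regularity of $(s^+,\lambda^+)$, without assuming that $\lambda^+$ is positive. In particular, $e/s^+\ge\lambda^+$. Replacing $\lambda^+$ by $e/s^+$ therefore preserves (4.4c), and it makes every product in (4.4b) equal to $1$. ∎

Exact correctors preserve regularity as well.

**Lemma 4.3.** *If $0\le\tau\le1/200$ and $\theta=\exp(-\tau)$, then $(s(\theta),e/s(\theta))$ is $\tau$-regular.*

*Proof.* By (4.2), the curve $\tau\mapsto s(\exp(-\tau))$ solves the differential equation $\dot s=\Delta(s)$, whose right-hand side is smooth on $L_+$. Euler's method with $l$ steps of length $\tau/l$ consists of steps of type (A). As $l\to\infty$ it converges uniformly to this curve, so it stays in $L_+$ for large $l$. By Lemma 4.2, its final pair is $\tau$-regular. The inequalities (4.4) pass to the limit. ∎

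We can now prove the main result.

**Theorem 4.1.** *Let $0<\delta\le1/2$, and let $k$ and $q$ be positive integers with*

$$k\le\frac{\delta^2\sqrt q}{2\cdot10^6}.$$

*There are a tangent program with $q$ constraints and a point $s^0\in L_+$ with $\|s^0-e\|_\infty=\delta$ such that the iterates of every run satisfy*

$$\max_is_i^l\ge1+0.99\delta,\qquad\min_is_i^l\le1-0.99\delta,\qquad l=0,1,\dots,k .$$

*Proof.* The example has

$$3N+2J\le(40M)^2=(2\cdot10^6k/\delta^2)^2\le q$$

coordinates. Add further coordinates, not involved in (4.3), until there are $q$. Their slacks and multipliers start at $1$ and never change.

Let $\theta_l$ be the value of $\theta$ after $l$ iterations, and put $\tau_l=-\log\theta_l$. We claim that for $l\le k$ the $l$th pair is $\tau_l$-regular, and that $\tau_l\le25l/K\le1/200$. The claim holds for $l=0$. If it holds for some $l<k$, then Lemma 4.2 gives $t\le20/K$, and so

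$$\tau_l+t\le\tau_{l+1}=\tau_l-\log(1-t)\le\tau_l+25/K .$$

The next pair is $\tau_{l+1}$-regular, by Lemma 4.2 in cases (A) and (B) and by Lemma 4.3 in case (C). This proves the claim. Condition (4.4a) now gives $a\ge1+0.99\delta$ and $b\le1-0.99\delta$. ∎

For the primal method, changing the barrier parameter between steps does not help.

**Corollary 4.1.** *On the program of Theorem 4.1, let $Bx^0$ be a positive multiple of $s^0$, and let*

$$x^{l+1}=x^l-t_lP_{xx}(x^l;\mu_l)^{-1}P_x(x^l;\mu_l),$$

*where $t_l>0$ and $\mu_l>0$ are arbitrary subject to strict feasibility. Then $\operatorname{err}(x^l;\mu)\ge0.99\delta$ for every $l\le k$ and every $\mu>0$.*

*Proof.* We show by induction that $Bx^l=\omega s$, where $\omega>0$ and $s$ is the $l$th iterate of a run with steps of type (A). Suppose that this holds for some $l<k$. Since $\Pi_se=e$, we have $\Delta(s)=s-S\Pi_ss$. Likewise, the image under $B$ of the Newton direction at $x^l$ is $\omega s-(\omega^2/\mu_l)S\Pi_ss$. Hence $Bx^{l+1}$ is a positive multiple of

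$$s-\eta S\Pi_ss=(1-\eta)s+\eta\Delta(s)$$

for some $\eta>0$. If $\eta\ge1$, then convexity of $L_+$ gives $s+\Delta(s)>0$, contrary to Lemma 4.2. So $\eta<1$, and $Bx^{l+1}$ is a positive multiple of $s+t\Delta(s)$ with $t=\eta/(1-\eta)$. This completes the induction.

By Theorem 4.1, the ratio of the largest to the smallest slack at $x^l$ is at least $(1+0.99\delta)/(1-0.99\delta)$. All slacks at $x(\mu)$ are equal, and the result follows. ∎

### 4.4. A Matching Upper Bound

To see that Theorem 4.1 has the right order in both $\delta$ and $q$, we show that the path $\log s(\theta)$ has nearly constant velocity in the mean-square sense. The sum of hyperbolic cosines that appears below is the divergence that Permenter [12] compares with geodesic distance.

**Lemma 4.4.** *For any $L$ and any $s^0\in L_+$, let $p(\theta)=s'(\theta)/s(\theta)$ and $\ell=\log s^0$. Then*

$$\|p'\|_2=\|p\|_4^2,\qquad\int_0^1\|p-\ell\|_2^2\,d\theta=\sum_{i=1}^q\big(2\cosh\ell_i-2-\ell_i^2\big).$$

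*Proof.* We have $s''\in L$ and $(e/s)''=(2p^2-s''/s)/s\in L^\perp$. Hence $s''/s=2\Pi_s(p^2)$, and so $p'=(2\Pi_s-I)p^2$. The matrix $2\Pi_s-I$ is orthogonal, which gives the first identity.

By (4.2), $\|p\|_2^2=-p^T(sg)=-g^Ts'$. Therefore

$$\int_0^1\|p\|_2^2\,d\theta=-g^T(s^0-e)=\sum_i(2\cosh\ell_i-2).$$

Since $\int_0^1p\,d\theta=\ell$, the second identity follows. ∎

**Theorem 4.2.** *On any tangent program with $q$ constraints, let $s^0\in L$ satisfy $\|s^0-e\|_\infty\le\delta\le1/2$. The run that always takes option (C), with*

$$t=1/\max\{1,\ 2\|\Delta(s)/s\|_4\},$$

*reaches $e$ in at most $4+4\delta^2\sqrt q$ iterations. Each corrector is the limit of unit Newton steps whose scaled $\ell_2$ norms are at most $4^{-1},4^{-2},4^{-4},\dots$*

*Proof.* At $s=s(\theta)$, equation (4.2) shows that

$$\Pi_s\big(e-(e+\theta^+g)s\big)=t\theta\,\Pi_s(sg)=t\Delta(s)/s .$$

So the step taken is the unit Newton step for $F_{e+\theta^+g}$. Its scaled $\ell_4$ norm is at most $1/2$, and Lemma 2.1 gives feasibility and the statement about correctors.

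A step with $t=1$ ends at $s(0)=e$. A step with $t<1$ reduces $\theta$ by $1/(2\omega)$, where $\omega=\|p(\theta)\|_4$. Lemma 4.4 gives $\|p'\|_4\le\|p\|_4^2$, so $1/\|p\|_4$ is Lipschitz with constant $1$. Hence $\|p\|_4\ge2\omega/3$ on the interval traversed, and the integral of $\|p\|_4$ over that interval is at least $1/3$. The number of iterations is therefore at most

$$1+3\int_0^1\|p\|_4\,d\theta .$$

Put $X=\|\ell\|_4$. Since $|\ell_i|\le\log2$, Taylor's theorem gives

$$2\cosh\ell_i-2-\ell_i^2\le\tfrac5{48}\ell_i^4\le\tfrac19\ell_i^4 .$$

By Lemma 4.4 and the Cauchy–Schwarz inequality,

$$\int_0^1\|p\|_4\,d\theta\le X+\int_0^1\|p-\ell\|_2\,d\theta\le X+X^2/3 .$$

The iteration count is thus at most $1+3X+X^2\le4+2X^2$. Finally, $|\ell_i|\le2\delta\log2$, so $X^2\le2\delta^2\sqrt q$. ∎

## 5. Discussion

Our results are consistent with the expectation in [20] that the Newton/log-barrier method converges superlinearly on each fixed problem. They limit how uniform such a theorem can be. Under LICQ, a fixed relative accuracy in the slacks is enough for fast convergence, however many constraints are active. Under MFCQ, an accuracy of order $q^{-1/4}$ is sufficient, and in the worst case it is necessary for a bounded iteration count. The constant in Theorem 4.1 has not been optimized, so that theorem describes growth in $q$ and does not predict iteration counts at practical sizes.

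The lower bound concerns strictly feasible iterates and the directions (4.1). Methods that give up feasibility can do much better, by using a quadratic extension of the logarithm such as that of Liu and Sidford [6]. Let $\psi$ be the $C^2$ function that equals $-\log$ on $[1/(1+\delta),1/(1-\delta)]$ and is quadratic on each side of this interval. The function

$$\sum_i\big[s_i+\psi(s_i/s_i^0)\big]$$

is minimized over $L$ at $e$. Its Hessian everywhere lies between $(1-\delta)^2$ and $(1+\delta)^2$ times its value at $s^0$. Unit steps with the Hessian frozen at $s^0$ therefore multiply $\|(s-e)/s^0\|_2$ by at most $2\delta+\delta^2$. For fixed $\delta\le1/5$, they reach the domain of Theorem 3.1(ii) in $O(\log q)$ iterations, whereas every run of Section 4.1 can need $\Omega(\sqrt q)$.

We have not treated primal-dual methods with different primal and dual step lengths. Also, Theorem 4.2 uses correctors, and we do not claim that its bound can be attained with steps of types (A) and (B) alone.

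## Proof of Lemma 2.2

Write $x=x^*+\mu u$. By affine invariance, Newton's method for $P(\cdot;\mu)$ is Newton's method for the equation $G_\mu(u)=0$, where

$$G_\mu(u)=\begin{bmatrix}U_R^TP_x(x^*+\mu u;\mu)\\ \mu^{-1}U_N^TP_x(x^*+\mu u;\mu)\end{bmatrix}.$$

Fix a compact subset of $\{u:Au>0\}$. For small $\mu$, the corresponding points $x$ are strictly feasible. On this set, the following limits hold in the $C^1$ norm as $\mu\downarrow0$, for $i\le q$:

$$\frac{c_i(x)}{\mu}\to\nabla c_i(x^*)^Tu,\qquad\frac{U_N^T\nabla c_i(x)}{\mu}\to U_N^T\nabla^2c_i(x^*)u,\qquad\frac{U_N^T\nabla f(x)}{\mu}\to U_N^T\nabla^2f(x^*)u .$$

Put $s=Au$, and let $\lambda(u)$ have components $\bar\lambda_i/s_i$ for $i\le q$ and zero otherwise. Then $G_\mu$ converges in the $C^1$ norm to

$$G_0(u)=\begin{bmatrix}U_R^TA^T(e-e/s)\\ U_N^T\big[\mathcal L_{xx}(x^*,\lambda(u))u-\sum_{i>q}\nabla c_i(x^*)/c_i(x^*)\big]\end{bmatrix}.$$

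By (2.1), $G_0(\zeta)=0$.

Decompose $u=U_Ru_R+U_Nu_N$, and decompose $\zeta$ in the same way. The first block of $G_0$ depends only on $u_R$, and its Jacobian $U_R^TA^TS^{-2}AU_R$ is positive definite. The second block has the form $H(u_R)u_N+z(u_R)$, where $H$ and $z$ are smooth and $H$ is positive definite by Assumption 2.2. The Jacobian of $G_0$ is thus block triangular and nonsingular. It follows that the Newton map of $G_\mu$ converges to that of $G_0$, uniformly on compact subsets of $\{u:Au>0\}$.

The Newton map of $G_0$ sends $s$ to $s+\Delta(s)$, and it sends $u_N$ to

$$u_N^+=-H^{-1}\big(z+z'[\Delta u_R]+H'[\Delta u_R]\,u_N\big).$$

Suppose that initially $\|Au-e\|_\infty\le\delta$. By hypothesis $s\to e$, so $u_R\to\zeta_R$ and $\Delta u_R\to0$. The last formula then gives

$$\|u_N^+-\zeta_N\|_2\le o(1)\,\big(1+\|u_N-\zeta_N\|_2\big).$$

Hence the iterates converge to $\zeta$.

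Suppose now that $(\mathrm N_\delta)$ fails for some $R$. Then there are $\mu_l\downarrow0$ and starting points $x^*+\mu_lu^l$, with $\|u^l\|_2\le R$ and error at most $\delta$, from which the method fails. We may assume that $u^l\to u$. By Theorem 2.1,

$$\frac{c_i(x^*+\mu_lu^l)}{c_i(x(\mu_l))}\to(Au)_i,\qquad i\le q,$$

so $\|Au-e\|_\infty\le\delta$. After finitely many steps, the Newton iteration for $G_0$ started at $u$ enters the open ball of radius $\chi$ about $\zeta$. For large $l$, the same number of steps for $G_{\mu_l}$ from $u^l$ are well defined, strictly feasible, and end in that ball. Theorem 2.1 then gives convergence to $x(\mu_l)$, a contradiction. ∎
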